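# Insurability and pointwise convergence: a short proof

Claude

*Autonomous unpublished manuscript*

***Abstract*— A class of distributions on the natural numbers is insurable if, after watching an i.i.d. sample for a finite time, one can bound all later samples with any prescribed confidence. Santhanam and Anantharam showed that the insurable classes are those with no deceptive distribution. We give a short, self-contained proof. For necessity, the strings on which an insurer stays solvent form a finitely branching tree, and one inequality turns this into a uniform tail bound. For sufficiency, the insurer waits until a confidence ball around the empirical distribution is tight.**

**The same reasoning shows that a class admits desirable entropy estimation exactly when entropy is finite and continuous on it. We also reprove, by modifying a single geometric distribution, that none of insurability, weak compressibility and desirable entropy estimation follows from the other two.**

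**Keywords:** confidence sets, entropy estimation, insurance, tightness, weak universal compression.

Over an infinite alphabet, the number of samples an algorithm needs often depends on the unknown source. Santhanam and Anantharam [1] ask when the data can nevertheless certify that enough samples have been seen. Their paper has two principal statements: a characterization of insurability [1, Theorem 1], whose proof is deferred to [2], and the logical independence of three estimation properties. Our main purpose is to simplify the proof of the first. We also reprove the second.

Throughout, $\mathcal P$ is an arbitrary set of distributions on $\mathbb N=\{0,1,\dots\}$, and $\mathcal P^\infty$ is the corresponding set of i.i.d. measures. The same letter denotes a distribution and its i.i.d. measure. We write $X$ for one sample and $X^n$ for $X_1,\dots,X_n$. Logarithms are to base 2.

### *A. Characterizations*

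A *scheme* is a map from finite strings over $\mathbb N$ to $[0,\infty]$ which, if finite on a string, is finite on all its extensions. It *enters* when it first takes a finite value.

*1) Insurability:* Here the value $\Phi(X^n)$ of a scheme is a premium meant to cover the next loss. The scheme goes *bankrupt* if $X_{n+1}>\Phi(X^n)$ for some $n$, as in [3, Definition 3].

**Definition 1.** $\mathcal P^\infty$ is *insurable* if for each $\eta>0$ there is a scheme that, under every $p\in\mathcal P$, enters with probability 1 and goes bankrupt with probability less than $\eta$. □

A full proof of the characterization appears in [3]. Its necessity argument truncates a deceptive distribution, transfers the probability of entry to a bad neighbor, and accumulates conditional probabilities of bankruptcy over many rounds. Its sufficiency argument builds a countable quantization of $\mathcal P$ and bounds the chance that the sample is captured by a wrong cell.

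Wu and Santhanam [4] treat insurance within a general theory of prediction. They pass to a countable cover by uniformly predictable subclasses, show that membership in relatively open subclasses can be tested, and interleave the tests (their Proposition 1 and Theorem 4).

The proof below needs no countable cover, no family of tests and no round-by-round conditioning. Necessity is the single inequality (2). Sufficiency uses Markov's inequality and a union bound.

Several ingredients are borrowed.

- The reading of the condition as local tightness is in [5].
- The observations that entry under $p$ forces entry under nearby models, and that finitely many strings carry bounded premiums, are used in [3].
- Insuring a tight class by its $2^{-n}$ tail quantiles appears in [4].
- Stopping by means of shrinking neighborhoods of the empirical distribution goes back to Hoeffding and Wolfowitz [6]. Our balls form a confidence sequence in the sense of [7].

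What we offer is the shorter proof, and we claim no priority for its individual steps.

*2) Entropy estimation:* Here the value of a scheme is an estimate of the entropy $H(p)$.

**Definition 2.** $\mathcal P^\infty$ admits *desirable entropy estimation* if for all $\epsilon,\eta>0$ there is a scheme $\hat H$ that, under every $p\in\mathcal P$, enters with probability 1 and satisfies
$$p\big(\exists n:\ \hat H(X^n)<\infty\ \text{ and }\ |\hat H(X^n)-H(p)|>\epsilon\big)<\eta. \qquad\square$$

These classes are left uncharacterized in [1]. Theorem 2 characterizes them as a by-product of our method. The general criterion of [4] also applies to this problem.

### *B. Connections*

The three counterexamples in [1] are built separately. They are checked using Kieffer's theorem [8], a Chernoff bound and the characterization of insurability. We keep the mechanisms behind them but derive all three from one distribution, by moving one atom, moving every atom, or spreading one atom. Kieffer's theorem and the Chernoff bound are then unnecessary.

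## I. Insurability

### *A. Preliminaries*

In [1], a distribution $p\in\mathcal P$ is called *deceptive* unless there is an $\epsilon>0$ such that
$$\sup\{F_q^{-1}(1-\delta):\ q\in\mathcal P,\ \mathcal J(p,q)\le\epsilon\}<\infty\quad\text{for all }\delta\in(0,1).$$
We recall $\mathcal J$ and $F_q$, and restate this condition in standard terms.

*a) Neighborhoods:* The divergence is $\mathcal J(p,q)=D(p\|\frac{p+q}2)+D(q\|\frac{p+q}2)$. Pinsker's inequality $(\ln2)D(p\|q)\ge\frac12\|p-q\|_1^2$ [9, Lemma 11.6.1] and the bound $\ln t\le t-1$ give
$$\tfrac14\|p-q\|_1^2\le(\ln 2)\,\mathcal J(p,q)\le\sum_x\frac{(p(x)-q(x))^2}{p(x)+q(x)}\le\|p-q\|_1,$$
with $0/0=0$. Also, as in Scheffé's lemma,
$$\|p-q\|_2\le\|p-q\|_1=2\sum_x(p(x)-q(x))^+\le2\sum_x\min\{p(x),\|p-q\|_2\}.$$
For fixed $p$, the last sum tends to 0 with $\|p-q\|_2$, by dominated convergence. So $\mathcal J$, $\ell_1$ and $\ell_2$ define the same neighborhoods of $p$. We always take neighborhoods within $\mathcal P$.

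*b) Percentiles:* A set $S$ of distributions is *tight* if for each $\delta>0$ there is a $K$ with $q(X>K)\le\delta$ for all $q\in S$.

The function $F_q$ is the distribution function of $q$, interpolated linearly between support points, and $F_q^{-1}(u)$ is the least $y\ge0$ with $F_q(y)\ge u$. Interpolation spreads the mass at each support point $x$ uniformly over an interval $[a,x]$ with $0\le a\le x$. None of this mass moves to the right, and at least half of it stays at or above $x/2$. Hence
$$\tfrac12\,q(X>2y)\le1-F_q(y)\le q(X>y)\qquad(y\ge0).$$
Each percentile $F_q^{-1}(1-\delta)$ is bounded over $S$ exactly when $1-F_q(y)\to0$ uniformly over $S$ as $y\to\infty$. By the display, this says that $S$ is tight. Therefore
$$p\text{ is not deceptive}\iff p\text{ has a tight neighborhood.}\tag{1}$$

### *B. Characterization*

**Theorem 1** (Santhanam and Anantharam). A class $\mathcal P^\infty$ is insurable exactly when $\mathcal P$ contains no deceptive distribution.

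**Proof** *Necessity.* Take a scheme $\Phi$ for $\eta=1/3$ and fix $p\in\mathcal P$. Since $\Phi$ enters almost surely, there is a finite set $E$ of strings of a common length $N$ such that $\Phi$ is finite on $E$ and $p(E)>2/3$. The probability $q(E)$ is a polynomial in finitely many coordinates of $q$, so
$$U=\{q\in\mathcal P:\ q(E)>2/3\}$$
is a neighborhood of $p$.

For $n\ge N$, let $E_n$ consist of the strings of length $n$ that begin with a string of $E$ and on which $\Phi$ has not gone bankrupt. A string in $E_n$ carries a finite premium, so it has finitely many extensions in $E_{n+1}$. By induction, each $E_n$ is finite. Let $K_n$ bound the symbols occurring in it. Then for every $q\in U$,
$$q(X\le K_n)^n\ \ge\ q(E_n)\ \ge\ q(E)-q(\Phi\text{ goes bankrupt})\ >\ \tfrac13.\tag{2}$$
Thus $q(X>K_n)\le1-3^{-1/n}$ throughout $U$. This bound tends to 0, so $U$ is tight. By (1), $p$ is not deceptive.

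*Sufficiency.* Let $\hat p_k$ be the empirical distribution of the first $8^k$ samples, and put
$$B_k=\{q\in\mathcal P:\ \|q-\hat p_k\|_2\le2^{-k}\}.$$
Under any $p\in\mathcal P$ we have $\mathbb E_p\|\hat p_k-p\|_2^2=8^{-k}\sum_xp(x)(1-p(x))\le8^{-k}$. By Markov's inequality,
$$p(B_k\text{ misses }p)\le2^{-k}.\tag{3}$$

Choose $m\ge1$ with $2^{1-m}<\eta$, and let $\kappa$ be the first $k>m$ for which $B_k$ is tight. The scheme enters at time $8^\kappa$, and for $n\ge8^\kappa$ it charges
$$\Phi(X^n)=\min\{K\in\mathbb N:\ q(X>K)\le2^{-n}\text{ for all }q\in B_\kappa\}.$$
This depends only on $X^n$, and it is finite because $B_\kappa$ is tight.

Fix $p\in\mathcal P$. By (1), $p$ has a tight neighborhood. The diameter of $B_k$ is at most $2^{1-k}$, so for large $k$, if $B_k$ contains $p$ then it lies in that neighborhood and is tight. By (3), $p(\kappa=\infty)\le2^{-k}$ for all large $k$. Hence $\Phi$ enters almost surely.

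Let $t_n$ be the least natural number with $p(X>t_n)\le2^{-n}$. If $p\in B_\kappa$, then $\Phi(X^n)\ge t_n$ for all $n$. Since entry occurs after time $m$,
$$p(\Phi\text{ goes bankrupt})\le\sum_{k>m}p(B_k\text{ misses }p)+\sum_{n>m}p(X_{n+1}>t_n)\le2^{1-m}<\eta.\qquad\square$$

In the necessity argument, $1/3$ and $2/3$ can be replaced by any $\eta<c<1$, and the right side of (2) becomes $c-\eta$. So a class that meets Definition 1 for a single $\eta<1$ meets it for every $\eta>0$.

## II. Entropy Estimation and Universal Compression

For entropy estimation, small variation of $H$ takes the place of tightness.

**Theorem 2.** $\mathcal P^\infty$ admits desirable entropy estimation if and only if the restriction of $H$ to $\mathcal P$ is finite and continuous.

**Proof** *Necessity.* Take an estimator with accuracy $\epsilon$ and $\eta=1/3$, and fix $p\in\mathcal P$. By some time $N$ it has entered with $p$-probability above $2/3$. So there is a finite set $E$ of strings of length $N$, with $p(E)>1/3$, on which the estimate is finite and within $\epsilon$ of $H(p)$. In particular, $H(p)<\infty$.

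For $q$ in the neighborhood $\{q\in\mathcal P:q(E)>1/3\}$, the estimate must also be within $\epsilon$ of $H(q)$ on some string of $E$. Hence $|H(q)-H(p)|\le2\epsilon$.

*Sufficiency.* Choose $m\ge1$ with $2^{-m}<\eta$. Stop at the first $k>m$ for which $B_k$ is nonempty and $H$ varies by at most $\epsilon$ on $B_k$. From then on, report $\inf_{B_k}H$.

By continuity at $p$, for all large $k$ the stopping condition holds whenever $p\in B_k$. So by (3) the estimator enters almost surely. It errs only if some $B_k$ with $k>m$ misses $p$, which has probability at most $2^{-m}$. □

The necessity proof uses the error bound at one time $N$ only. The theorem therefore also holds if the bound in Definition 2 is imposed for each $n$ separately.

A class $\mathcal P^\infty$ is *weakly compressible* if some probability measure $\mu$ on $\mathbb N^\infty$ satisfies
$$\frac1n\,\mathbb E_p\log\frac1{\mu(X^n)}\to H(p)\quad\text{for all }p\in\mathcal P.$$
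We need two standard facts. They are deduced from [8] in [1], but both follow directly from the definition.

**Lemma 3.** Suppose every $p\in\mathcal P$ has finite entropy.

(i) If $\mathcal P$ is countable, then $\mathcal P^\infty$ is weakly compressible.

(ii) If $\mathcal P^\infty$ is weakly compressible, then some distribution $r$ on $\mathbb N$ has $\mathbb E_p\log\frac1{r(X)}<\infty$ for all $p\in\mathcal P$.

**Proof** (i) Let $\mu$ be a mixture of the measures in $\mathcal P^\infty$ with positive weights $w_p$. Relative entropy is nonnegative and $\mu\ge w_p\,p$, so
$$nH(p)\le\mathbb E_p\log\frac1{\mu(X^n)}\le nH(p)+\log\frac1{w_p}.$$

(ii) Let $r$ be the law of $X_1$ under $\mu$. Then $r(X_1)\ge\mu(X^n)$, and $\mathbb E_p\log\frac1{\mu(X^n)}$ is finite for large $n$. □

## III. Connections

**Theorem 4** ([1, Section III]). For any two of insurability, weak compressibility and desirable entropy estimation, some class has those two properties and lacks the third.

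To prove this, partition $\mathbb N$ into consecutive intervals $T_1,T_2,\dots$ with $\log|T_i|=2^i$. Let $g$ have its $i$th atom, of mass $2^{-i}$, at the least element of $T_i$. Then $H(g)=\sum_i i2^{-i}=2$.

Redistributing the $m$th atom changes $g$ by at most $2^{1-m}$ in $\ell_1$. Also, any class whose members give mass $2^{-i}$ to each $T_i$ is tight, and hence insurable by Theorem 1.

### *A. Weak compression and entropy estimation without insurability*

Take $g$ and all distributions obtained by moving one atom of $g$ to a point outside its support.

*1) Weakly compressible:* The class is countable, so Lemma 3(i) applies.

*2) Desirable entropy estimation:* Every member has entropy 2.

*3) Not insurable:* Each neighborhood of $g$ contains, for some $m$, all the distributions obtained by moving the $m$th atom. These put mass $2^{-m}$ on arbitrarily large numbers, so the neighborhood is not tight. Thus $g$ is deceptive, and Theorem 1 applies.

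### *B. Insurability and entropy estimation without weak compression*

Take all distributions that, for each $i$, put mass $2^{-i}$ on a single point $b_i\in T_i$. This is the class of [1, Section III-B] with different weights and block sizes.

*1) Insurable:* Each $T_i$ has mass $2^{-i}$.

*2) Desirable entropy estimation:* Every member has entropy 2.

*3) Not weakly compressible:* Given any distribution $r$, choose $b_i\in T_i$ with $r(b_i)\le1/|T_i|$. The corresponding member $p$ satisfies
$$\mathbb E_p\log\frac1{r(X)}\ge\sum_i2^{-i}\log|T_i|=\infty.$$
So the condition in Lemma 3(ii) fails.

### *C. Insurability and weak compression without entropy estimation*

Take $g,g_1,g_2,\dots$, where $g_m$ is obtained by spreading the $m$th atom of $g$ uniformly over $T_m$. Then $H(g_m)=2+2^{-m}\log|T_m|=3$.

*1) Insurable:* Each $T_i$ has mass $2^{-i}$.

*2) Weakly compressible:* The class is countable, so Lemma 3(i) applies.

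*3) No desirable entropy estimation:* We have $g_m\to g$, while $H(g_m)=3$ and $H(g)=2$. Entropy is discontinuous on the class, and Theorem 2 applies. □
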